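\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\numberwithin{equation}{section}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\bbR}{\mathbb{R}}

\title{On Convergence of the Secant Method with Schr\"oder's Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiplying the Newton step by the multiplicity $m$ of a root restores quadratic convergence. This paper determines the effect of a factor $\omega\in(0,m]$ on the secant step. We assume $f\in\calC^{m+1}$ and initial values close to the root, whose errors have a fixed ratio in $(0,1)$ other than one exceptional value. For $m\ge3$, convergence is Q-linear up to an explicit threshold and only R-linear beyond it, until at $\omega=m$ it acquires R-order at least $\sqrt2$, with equality if $f^{(m+1)}$ is nonzero at the root. For $m=2$ it remains linear. For $\omega=m\ge3$ we also find the sharp range of initial ratios, and we prove that no deterministic choice of bounded factors guarantees an R-order above $\sqrt2$ on $\calC^{m+1}$.
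\end{abstract}

\section{Introduction}

Let $\alpha$ be a root of $f(x)=0$ with multiplicity $m\ge2$. Newton's method converges to $\alpha$ only linearly, and the standard remedy is Schr\"oder's scheme \cite{schroder}
\begin{equation}\label{eq:schroder}
x_{n+1}=x_n-m\frac{f(x_n)}{f'(x_n)}.
\end{equation}
For $f\in\calC^{m+1}$, its errors $e_n:=x_n-\alpha$ satisfy
\begin{equation}\label{eq:b}
\frac{e_{n+1}}{e_n^2}\to b:=\frac{f^{(m+1)}(\alpha)}{m(m+1)f^{(m)}(\alpha)}.
\end{equation}
The secant method slows down in the same way. It is therefore natural to try the same remedy, which is the case $\omega=m$ of the \emph{relaxed secant method}
\begin{equation}\label{eq:method}
x_{n+1}=x_n-\omega\frac{f(x_n)}{f[x_{n-1},x_n]}.
\end{equation}
Here $f[x,y]:=\frac{f(x)-f(y)}{x-y}$ and $f[x,x]:=f'(x)$. We write $E_n:=|e_n|$ and $k_n:=e_{n+1}/e_n$.

For $\omega=1$ the behavior near a multiple root is well understood. Stewart \cite{stewart} developed a theory of linear convergence for multipoint iterations, and D\'iez \cite{diez} computed the asymptotic error constant of the secant method. Garijo and Jarque \cite{gj} showed for polynomials that the local basin depends on the parity of $m$. Tan, Ye, Zhang, and Zhao \cite{tyzz} proved Q-linear convergence for $f\in\calC^{m+1}$, under explicit conditions on $k_0$, by comparing $\{k_n\}$ with the orbit of a rational map. That comparison is the starting point of this paper.

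Enlarged secant steps have long been used to approach clustered zeros \cite{bathe,kahan}. The known superlinear variants for multiple roots, however, change the function and not the step length. They apply the secant method to $f^{1/m}$ (see \cite{traub,petkovic}), to $f/f'$ (see \cite{pollock}), or to a derivative-free substitute for $f/f'$ \cite{king}. We know of no earlier analysis of \eqref{eq:method} with $\omega=m$. At first sight it should fail: the factor $m$ is calibrated to the tangent slope, and near a multiple root a secant slope need not be a good relative approximation of it. The outcome in fact depends on $m$.

\begin{example}\label{ex:power}
For $f(x)=x^m$ and $\omega=m$, the ratios obey
\[
k_{n+1}=1-\frac{mk_n^{m-1}}{1+k_n+\dots+k_n^{m-1}}.
\]
Take $x_0=1$ and $x_1=\frac14$. For $m=2$ they alternate between $\frac14$ and $\frac35$, so convergence is linear. For $m=3$ they are approximately
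\[
0.25,\ 0.857,\ 0.150,\ 0.943,\ 0.0584,\ 0.990,\ 0.00966,\ 0.9997,\ 0.000277,\ \dots
\]
Every second step barely moves the iterate. It thereby produces two close points, whose secant is nearly a tangent, and the following step is nearly \eqref{eq:schroder}.
\end{example}

The factor can also destroy convergence.

\begin{example}
For $f(x)=x^3$, $\omega=3$, and $k_0=-2$, we have $k_n\le-2$ for all $n$. The iterates diverge however small $x_0\neq0$ is, although the ordinary secant method converges from all nearby pairs \cite{gj}.
\end{example}

These examples lead to three questions.
\begin{enumerate}
\item[(Q-1)] How does the convergence of \eqref{eq:method} change as $\omega$ increases to $m$?
\item[(Q-2)] Does $\omega=m$ restore superlinear convergence? If so, with which order, and from which initial values?
\item[(Q-3)] Can factors that vary from step to step do better?
\end{enumerate}

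For (Q-1), let $f\in\calC^{m+1}$, fix $k_0\in(0,1)$, and let $E_0$ be sufficiently small. Theorem~\ref{thm:linear} gives an explicit threshold $\omega_*$, which lies in $(1,m)$ when $m\ge3$. Below it the convergence is Q-linear. For $\omega_*<\omega<m$ and all $k_0$ but one, the ratios approach a cycle of period two, so the convergence is R-linear and not Q-linear. For $m=2$ the threshold is $2$, and Theorem~\ref{thm:double} shows that $\omega=2$ gives a linear rate that depends on the initial values.

For (Q-2), Theorem~\ref{thm:super} shows, under the same assumptions and again for all $k_0$ but one, that $\omega=m\ge3$ gives R-order at least $\sqrt2$, with equality if $b\ne0$. There is no Q-order. For $m\ge4$ we obtain $e_{n+2}/e_n^2\to b$, so two secant steps reproduce one step of Schr\"oder's method, error constant included. Theorem~\ref{thm:sharp} settles all real initial ratios outside a countable set. Corollary~\ref{cor:global} is a global version for polynomials with only real roots.

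For (Q-3), Theorem~\ref{thm:optimal} shows that no deterministic rule for choosing bounded factors guarantees an R-order above $\sqrt2$ on $\calC^{m+1}$, even if it uses all past function values. The smoothness class matters: for $m\ge4$, $f\in\calC^{m+2}$, and small $|k_0|$ and $E_0$, three fixed factors used cyclically give R-order at least $3^{1/3}$ (Theorem~\ref{thm:three}).

The main contributions are therefore the following.
\begin{itemize}
\item We extend the local theory of \cite{tyzz} from $\omega=1$ to all $\omega\in(0,m]$. For $m\ge3$ this reveals that a single constant makes the secant method superlinear, with no derivative, radical, or extra evaluation.
\item We identify the sharp range of initial ratios for this constant, and prove that its order is the best that bounded factors can guarantee on $\calC^{m+1}$.
\end{itemize}
The order $\sqrt2$ is below the golden-ratio order of the secant method applied to $f^{1/m}$. That method needs a radical at each step and, for even $m$, a choice of sign; it is not of the form \eqref{eq:method} with bounded factors.

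Section~\ref{sec:pre} collects notation and lemmas. Sections~\ref{sec:general}, \ref{sec:schroder}, and \ref{sec:variable} answer (Q-1), (Q-2), and (Q-3), respectively, and Section~\ref{sec:conclusion} contains closing remarks.

\section{Preliminaries and notation}\label{sec:pre}

Except in Theorem~\ref{thm:optimal}, we translate the root to $\alpha=0$, so that $e_n=x_n$. We assume that $f\in\calC^{m+1}[-\delta,\delta]$ and that $0$ is an $m$-fold root with $m\ge2$. The initial values are described by $e_0\neq0$ and $k_0$. The letter $C$ denotes positive constants independent of $n$.

\subsection{Orders of convergence}

\begin{definition}
Let $E_n>0$ and $E_n\to0$. The sequence has \emph{Q-order} $r\ge1$ if $E_{n+1}/E_n^r$ has a finite positive limit, called the \emph{asymptotic error constant (AEC)}. It is \emph{Q-linear} if $r=1$ and the AEC is less than $1$, and \emph{R-linear} if $E_n^{1/n}$ has a limit in $(0,1)$. Its \emph{R-order} is $\liminf_{n\to\infty}|\log E_n|^{1/n}$.
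\end{definition}

\begin{hypothesis}
An iteration that reaches the root exactly is stopped. Statements about rates and ratios refer to iterations that do not stop in this way.
\end{hypothesis}

\subsection{The Schwarzian derivative}

Define
\[
P(k):=\sum_{j=0}^{m-1}k^j,\qquad \phi(k):=\frac{k^{m-1}}{P(k)}=\frac1{P(1/k)},\qquad h(k):=1-\omega\phi(k),
\]
and $G:=h\circ h$. The only possible real zero of $P$ is $-1$, which occurs for even $m$. Differentiation gives
\begin{equation}\label{eq:phi}
\phi'(k)=\frac{k^{m-2}V(k)}{P(k)^2},\qquad
V(k):=\sum_{j=0}^{m-2}(m-1-j)k^j=\frac{m-P(k)}{1-k}.
\end{equation}
The two expressions for $V$ show that $V>0$ on $[-1,\infty)$. In particular, for $\omega>0$ the map $h$ decreases strictly on $[0,\infty)$, with $h(0)=1$, $h(1)=1-\omega/m$, and $h(+\infty)=1-\omega$.

The Schwarzian derivative of $F$ is $\calS F:=F'''/F'-\frac32(F''/F')^2$. It vanishes for M\"obius maps and satisfies
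\[
\calS(F_1\circ F_2)=\big((\calS F_1)\circ F_2\big)(F_2')^2+\calS F_2.
\]
If $F'>0$, then $y=(F')^{-1/2}$ satisfies $y''=-\frac12y\,\calS F$. Hence, on an interval where $F'>0$ and $\calS F<0$, the function $y$ is strictly convex and
\begin{equation}\label{eq:min}
t_1<t_2<t_3\quad\Longrightarrow\quad F'(t_2)>\min\big(F'(t_1),F'(t_3)\big).
\end{equation}
The use of this minimum principle to count cycles goes back to Singer \cite{singer}.

\begin{lemma}\label{lem:schwarz}
Let $m\ge3$ and $\omega>0$. Then $\calS h<0$ on $(0,\infty)$ and, if $m$ is even, on $(-1,0)$.
\end{lemma}
\begin{proof}
The map $h$ is obtained from $P$ by composing with M\"obius maps on both sides, the inner one being $u=1/k$. It suffices to prove $\calS P(u)<0$ for $u>0$, and for $u<-1$ when $m$ is even. On these sets $P'>0$. Put
\[
N(u):=(u-1)^2P'(u)=(m-1)u^m-mu^{m-1}+1,
\]
so that $N'=m(m-1)u^{m-2}(u-1)$. For $u\ne1$, the function $y=(P')^{-1/2}=|u-1|N^{-1/2}$ satisfies
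\[
\frac{y''}{y}=-\frac{N'}{(u-1)N}-\frac{N''}{2N}+\frac{3(N')^2}{4N^2}
=\frac{m(m-1)u^{m-3}}{4N^2}\,B(u),
\]
where
\begin{align*}
B(u)&=3m(m-1)u^{m-1}(u-1)^2-2\big((m+1)u-m+2\big)N(u)\\
&=(m-1)(m-2)u^{m+1}-2(m+1)(m-2)u^m+m(m+1)u^{m-1}\\
&\qquad-2(m+1)u+2(m-2).
\end{align*}
The first expression gives $B(1)=B'(1)=0$, and the second gives
\[
B''(u)=(m+1)m(m-1)(m-2)u^{m-3}(u-1)^2.
\]
Thus $B>0$ on $(0,\infty)\setminus\{1\}$, and $B$ has a zero of order exactly four at $1$, as does $N^2$. Hence $y''>0$ on $(0,\infty)$.

For even $m$ and $u<-1$, the first three terms of the expanded form of $B$ are negative. The first exceeds $2(m-2)$ in absolute value and the third exceeds $2(m+1)|u|$. So $B<0$, and $u^{m-3}<0$ gives $y''>0$ again.
\end{proof}

\subsection{The recurrence for the ratios}

Scaling $f$ does not affect \eqref{eq:method}, so we may write $f(x)=x^mg(x)$ with
\[
g(x)=\frac{m}{f^{(m)}(0)}\int_0^1(1-t)^{m-1}f^{(m)}(tx)\,dt.
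\]
Then $g\in\calC^1$, $g(0)=1$, and $g'(0)=mb$. Moreover $|g'|\le M:=\max|f^{(m+1)}|/|f^{(m)}(0)|$. The product rule for divided differences gives
\begin{equation}\label{eq:dd}
f[x,kx]=x^{m-1}\big(P(k)g(kx)+x\,g[x,kx]\big).
\end{equation}
Consequently \eqref{eq:method} becomes $x_{n+1}=k_nx_n$, $k_{n+1}=H(x_n,k_n)$, where
\begin{equation}\label{eq:H}
H(x,k):=1-\frac{\omega k^{m-1}}{P(k)+x\psi(x,k)},\qquad \psi(x,k):=\frac{g[x,kx]}{g(kx)}.
\end{equation}
As $x\to0$, we have $\psi(x,k)\to mb$ uniformly for bounded $k$. On each compact set of ratios on which $P\ne0$,
\begin{equation}\label{eq:close}
|H(x,k)-h(k)|\le C|x|\quad\text{for small }|x|.
\end{equation}
Here $C$ and the bound on $|x|$ depend on $f$ only through $m$, $\delta$, and an upper bound for $M$.

\begin{definition}
A fixed point $p\in\bbR$ of $G$ is \emph{stable} if $P(p)P(h(p))\ne0$, $|p\,h(p)|<1$, and $|G(k)-p|<|k-p|$ for all $k\ne p$ near $p$. Its \emph{basin} is the set of $k$ whose $h$-orbit avoids the zeros of $P$ and has $p$ as a limit point.
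\end{definition}

The next lemma transfers information from $h$ to the actual iteration.

\begin{lemma}\label{lem:transfer}
Let $K$ be a compact subset of the basin of a stable point $p$. There is $\epsilon>0$ such that, if $k_0\in K$ and $E_0<\epsilon$, then the iteration is well defined, $x_n\to0$, and for some $\nu\in\{0,1\}$,
\[
k_{2j+\nu}\to p,\qquad k_{2j+\nu+1}\to h(p).
\]
The number $\epsilon$ depends on $f$ only through $m$, $\delta$, and an upper bound for $M$.
\end{lemma}
\begin{proof}
Choose $U=[p-r,p+r]$ and $\theta<1$ such that $P\ne0$ on $U\cup h(U)$, $|kh(k)|<\theta$ on $U$, and $|G(k)-p|<|k-p|$ on $U\setminus\{p\}$. By \eqref{eq:close}, if $k_n\in U$ and $|x_n|$ is small, then
\[
|k_{n+2}-G(k_n)|\le C|x_n|,\qquad |x_{n+2}|\le\theta|x_n|.
\]
Since $\max_U|G-p|<r$, there is $\epsilon'>0$ such that the conditions $k_n\in U$ and $|x_n|\le\epsilon'$ pass from $n$ to $n+2$.

Suppose they hold at $n=N$. Then $x_n\to0$. Let $L:=\limsup_j|k_{N+2j}-p|$, and take a subsequence along which $|k_{N+2j+2}-p|\to L$ and $k_{N+2j}\to k\in U$. We get $|G(k)-p|=L\ge|k-p|$, which forces $k=p$ and $L=0$. The other limit follows from \eqref{eq:close}.

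Finally, each $k\in K$ has an iterate $h^N(k)$ in the interior of $U$. Applying \eqref{eq:close} $N$ times shows that $k_N\in U$ and $|x_N|\le\epsilon'$ whenever $k_0$ is near $k$ and $|x_0|$ is small. Finitely many such neighborhoods cover $K$.
\end{proof}

\section{Analysis of a general factor}\label{sec:general}

Let $0<\omega\le m$. Then $h$ maps $[0,1]$ into itself. Its unique fixed point there is the solution $c=c(\omega)\in(0,1)$ of
\[
c^m+\omega c^{m-1}=1,
\]
and $c(\omega)$ is strictly decreasing in $\omega$. Let $c_*\in(0,1)$ and the threshold $\omega_*$ be defined by
\begin{equation}\label{eq:threshold}
(1+c_*)P(c_*)=m,\qquad \omega_*:=c_*^{1-m}-c_*.
\end{equation}
For example, $\omega_*=2$ for $m=2$, $\omega_*\approx2.45$ for $m=3$, and $\omega_*\approx2.73$ for $m=4$. Since $\omega\phi(c)=1-c$, formula \eqref{eq:phi} gives
\[
-h'(c)=\frac{m-P(c)}{cP(c)}.
\]
Therefore $|h'(c)|-1$ has the sign of $\omega-\omega_*$. For $\omega=1$ we have $(1+c)P(c)>m(1+c)c^{m-1}=m$, so $\omega_*>1$.

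\begin{lemma}\label{lem:cycle}
If $m\ge3$, then $\omega_*<m$. Furthermore:
\begin{enumerate}
\item[(i)] If $\omega\le\omega_*$ and $\omega<m$, then $c$ is stable and its basin contains $[0,1]$.
\item[(ii)] If $\omega_*<\omega\le m$, then $h$ has exactly one cycle $\{p,q\}$ of period two in $[0,1]$, with $p<c<q$. The point $p$ is stable and its basin contains $[0,1]\setminus\{c\}$. The cycle is $\{0,1\}$ if $\omega=m$, and lies in $(0,1)$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $G$ increases strictly on $[0,1]$, so each of its orbits there converges monotonically to a fixed point. Its fixed points other than $c$ come in pairs $p<c<q=h(p)$.

Let $m\ge3$. On $(0,1)$ we have $G'>0$ and, by Lemma~\ref{lem:schwarz}, $\calS G<0$. By \eqref{eq:min}, $G'$ takes the value $1$ at most twice there, so Rolle's theorem allows at most one pair.

If a pair exists, then $G'(\xi_1)=G'(\xi_2)=1$ for some $p<\xi_1<c<\xi_2<q$, and \eqref{eq:min} gives $G'(c)>1$. It also gives $G'(p)<1$ if $p>0$, while $G'(0)=0$ because $h'(0)=0$. Conversely, if $G'(c)>1$, then $G(k)<k$ just to the left of $c$, and $G(0)\ge0$ yields a pair. Thus a pair exists exactly when $\omega>\omega_*$.

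Since $G(0)=1-\omega/m$, the pair $\{0,1\}$ occurs exactly when $\omega=m$; in particular $m>\omega_*$. When a pair exists, $p$ is stable, and no orbit in $[0,1]\setminus\{c\}$ can converge to the repelling point $c$. This proves (ii), which is vacuous for $m=2$.

In case (i), $c$ is the only fixed point of $G$ in $[0,1]$. For $m\ge3$ this was just shown. For $m=2$, $G$ is a M\"obius map with $G'(c)<1$, and its two fixed points are $c$ and $-1/c$. Hence $k<G(k)<c$ on $[0,c)$ and $c<G(k)<k$ on $(c,1]$, which proves (i).
\end{proof}

\begin{theorem}[Linear convergence for $\omega<m$]\label{thm:linear}
Let $f\in\calC^{m+1}$ have an $m$-fold root with $m\ge2$, and let $0<\omega<m$. Fix $k_0\in(0,1]$ and let $E_0$ be sufficiently small.
\begin{enumerate}
\item[(i)] If $\omega\le\omega_*$, then \eqref{eq:method} converges Q-linearly with AEC $c(\omega)$.
\item[(ii)] If $\omega>\omega_*$ and $k_0\ne c(\omega)$, then $E_{n+1}/E_n$ has exactly two limit points $p<q$, and $E_{n+2}/E_n\to pq\in(0,1)$. The convergence is R-linear but not Q-linear.
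\end{enumerate}
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:transfer} and \ref{lem:cycle}.
\end{proof}

For a double root the threshold coincides with Schr\"oder's factor, which must be treated separately.

\begin{theorem}[Schr\"oder's factor at a double root]\label{thm:double}
Let $f\in\calC^3$ have a double root and let $\omega=2$. Fix $k_0\in(0,1)$ and let $E_0$ be sufficiently small. Then \eqref{eq:method} converges R-linearly, and
\[
\frac{E_{n+2}}{E_n}\to\frac{\kappa(1-\kappa)}{1+\kappa}\in(0,3-2\sqrt2\,]
\]
for some $\kappa=k_0+O(E_0)$.
\end{theorem}
\begin{proof}
Here $h(k)=\frac{1-k}{1+k}$, so $G$ is the identity and $\max_{[0,1]}kh(k)=3-2\sqrt2<\frac14$. Take a compact interval $U\subset(0,1)$ with $k_0$ in its interior. By \eqref{eq:close}, if $k_n\in U$ and $|x_n|$ is small, then $|k_{n+2}-k_n|\le C|x_n|$ and $|x_{n+2}|\le\frac14|x_n|$. By induction, $|k_{2j}-k_0|\le\frac43CE_0$ and $k_{2j}\in U$ for all $j$. The increments of $k_{2j}$ are summable, so $k_{2j}\to\kappa\in U$ and $k_{2j+1}\to h(\kappa)$.
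\end{proof}

\section{Analysis of Schr\"oder's factor}\label{sec:schroder}

In this section $\omega=m\ge3$, and $\calA$ denotes the basin of the stable point $0$. By Lemma~\ref{lem:cycle}, $\calA$ contains $[0,1]\setminus\{c\}$.

\subsection{The superlinear convergence near a multiple root}

We first compute the effect of two steps that begin with a small ratio.

\begin{lemma}\label{lem:two}
Put $w_n:=|k_n|+|x_n|$. As $w_n\to0$, we have $k_{n+1}=1+O(w_n)$ and
\begin{equation}\label{eq:two}
k_{n+2}=\binom m2k_n^{m-1}\big(1+O(w_n)\big)+\big(b+o(1)\big)x_{n+1}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:H}, $k_{n+1}=1-d$ with $d=mk_n^{m-1}(1+O(w_n))$. A second application gives
\[
k_{n+2}=\frac{P(1-d)-m(1-d)^{m-1}+x_{n+1}\psi}{P(1-d)+x_{n+1}\psi},
\]
where $\psi=\psi(x_{n+1},1-d)=mb+o(1)$. Since $P(1)=m$ and $P'(1)=\binom m2$, we have
\[
P(1-d)-m(1-d)^{m-1}=\binom m2d+O(d^2).
\]
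The denominator equals $m(1+O(w_n))$, and \eqref{eq:two} follows.
\end{proof}

The first term of \eqref{eq:two} is the penalty for using a secant in place of the tangent. The second is the error of Schr\"oder's method. Their relative size separates $m=3$ from $m\ge4$.

\begin{theorem}[Superlinear convergence for $\omega=m\ge3$]\label{thm:super}
Let $f\in\calC^{m+1}$ have an $m$-fold root with $m\ge3$, let $\omega=m$, and let $K\subset\calA$ be compact. If $k_0\in K$ and $E_0$ is sufficiently small, uniformly on $K$, then \eqref{eq:method} converges and the following hold.
\begin{enumerate}
\item[(i)] The ratios $k_n$ tend to $0$ along one parity of $n$ and to $1$ along the other. In particular, there is no Q-order.
\item[(ii)] If $m\ge4$, then $e_{n+2}/e_n^2\to b$, with $b$ as in \eqref{eq:b}.
\item[(iii)] If $m=3$, then either $E_{n+2}/E_n^2$ lies between two positive multiples of $3^{n/2}$, or $e_{n+2}/e_n^2\to-b/2$.
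\item[(iv)] The R-order is at least $\sqrt2$. If $b\ne0$, then $|\log E_n|$ eventually lies between two positive multiples of $2^{n/2}$, and the R-order is exactly $\sqrt2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Convergence and the limits in (i) follow from Lemma~\ref{lem:transfer}. Along the parity where $k_n\to1$, the quotient $E_{n+1}/E_n^r$ tends to infinity for every $r>1$. For $r=1$ the quotient has two limit points. This proves (i).

Discarding $x_0$ if necessary, assume $k_{2j}\to0$. For large even $n$, Lemma~\ref{lem:two} and $x_{n+1}=k_nx_n$ give $|k_{n+2}|\le Cw_n^2$ and $|x_{n+2}|\le Cw_n^2$. Thus $w_{n+2}\le Cw_n^2$ with a larger $C$. Since $w_{2j}\to0$, there is $\gamma>0$ such that
\begin{equation}\label{eq:upper}
w_{2j}\le\exp(-\gamma2^j)\quad\text{for large }j.
\end{equation}
As $E_{2j+1}\le E_{2j}\le w_{2j}$ for large $j$, the R-order is at least $\sqrt2$.

Put $z_j:=k_{2j}/x_{2j}=x_{2j+1}/x_{2j}^2$. Dividing \eqref{eq:two} by $x_{n+2}=k_nx_n(1+O(w_n))$ gives
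\begin{equation}\label{eq:z}
z_{j+1}=\binom m2k_{2j}^{m-3}(1+\rho_j)\,z_j+b_j,\qquad \rho_j=O(w_{2j}),\quad b_j\to b.
\end{equation}
Moreover,
\begin{equation}\label{eq:quot}
\frac{e_{2j+2}}{e_{2j}^2}=z_jk_{2j+1},\qquad \frac{e_{2j+1}}{e_{2j-1}^2}=z_jk_{2j-1}^2,
\end{equation}
and the factors multiplying $z_j$ here tend to $1$.

If $m\ge4$, the coefficient of $z_j$ in \eqref{eq:z} tends to $0$. Hence $z_j$ is bounded and converges to $b$, which proves (ii).

If $m=3$, the coefficient is $3(1+\rho_j)$, and $\sum|\rho_j|<\infty$ by \eqref{eq:upper}. For a large $J$, put $\Pi_j:=\prod_{i=J}^{j-1}3(1+\rho_i)$. Then $\Pi_j/3^j$ has a positive limit, and
\[
\frac{z_j}{\Pi_j}=z_J+\sum_{i=J}^{j-1}\frac{b_i}{\Pi_{i+1}}
\]
converges to some $L$. If $L\ne0$, then \eqref{eq:quot} gives the first alternative of (iii). If $L=0$, then
\[
z_j=-\sum_{i\ge j}b_i\frac{\Pi_j}{\Pi_{i+1}}\to-b\sum_{i\ge1}3^{-i}=-\frac b2,
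\]
which gives the second.

Finally, let $b\ne0$ and $\ell_n:=-\log E_n$. By (ii) and (iii), $\ell_{n+2}=2\ell_n+O(n)$, so $\ell_n=O(2^{n/2})$. Together with \eqref{eq:upper}, this proves (iv).
\end{proof}

We can now compare computational costs, as is done for simple roots in \cite{tyzz}.

\begin{corollary}
In Theorem~\ref{thm:super}, assume $b\ne0$. Let an evaluation of $f$ cost $1$ and an evaluation of $f'$ cost $s$. Let $T_S$ and $T_N$ be the costs of reaching accuracy $\epsilon$ with \eqref{eq:method} and with \eqref{eq:schroder}, the latter also started near the root. Then $T_S/T_N\to2/(1+s)$ as $\epsilon\to0$.
\end{corollary}
\begin{proof}
By (iv) and \eqref{eq:b}, the two methods need $2\log_2\log(1/\epsilon)+O(1)$ and $\log_2\log(1/\epsilon)+O(1)$ steps, respectively.
\end{proof}

\subsection{Sharp conditions on initial values}

We next determine $\calA$. The argument depends on the parity of $m$.

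\begin{lemma}\label{lem:basin}
For odd $m$, the map $h$ has a unique fixed point $k_-$ in $(-1,0)$; let $k_+>1$ solve $h(k_+)=k_-$. For even $m$, the map $G$ has a unique fixed point $k_-$ in $(-1,0)$; let $k_+:=h(k_-)>1$. Then
\[
\calA=(k_-,k_+)\setminus Z,
\]
where $Z$ is the countable set of points of $(k_-,k_+)$ whose orbit contains $c$. For even $m$, $Z=\{c\}$. If $k\notin[k_-,k_+]$, its orbit avoids $0$ and reaches either $(-\infty,-2]$ or, for even $m$, the pole $-1$.
\end{lemma}
\begin{proof}
For $u\in(-1,0)$ we have $0<P(u)\le1$. Hence $h(k)\le1-m\le-2$ for $k<-1$, and also for $k=-1$ when $m$ is odd. Recall that $h$ maps $(1,\infty)$ decreasingly onto $(1-m,0)$.

Let $m$ be odd. Then $h\le1$ on $\bbR$, and
\[
h(k)-k=\frac{1-k^m-mk^{m-1}}{P(k)}.
\]
On $[-1,0]$ the numerator increases strictly from $2-m$ to $1$. This gives a unique $k_-$, with $h(k)<k$ on $[-1,k_-)$ and $h(k)>k$ on $(k_-,0]$. An orbit starting in $(k_-,0)$ increases until it enters $[0,1]$. An orbit starting in $(-1,k_-)$ decreases until it enters $(-\infty,-1]$.

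Let $m$ be even. By \eqref{eq:phi}, $h$ maps $(-1,0)$ decreasingly onto $(1,\infty)$. So $G$ maps $(-1,0)$ increasingly onto $(1-m,0)$, with $G'>0$, and $\calS G<0$ there by Lemma~\ref{lem:schwarz}. The difference $G(k)-k$ tends to $2-m<0$ at $-1$, and it is positive just to the left of $0$ because $G(0)=G'(0)=0$. Thus a fixed point exists.

Suppose there were two, $p_1<p_2$. The mean value theorem would give $-1<\xi_0<p_1<\xi_1<p_2<\xi_2<0$ with $G'(\xi_0)>1$ and $G'(\xi_1)=G'(\xi_2)=1$, contrary to \eqref{eq:min}. So $k_-$ is unique. The $G$-orbits in $(k_-,0)$ increase to $0$, and those in $(-1,k_-)$ decrease until they enter $(-\infty,-1]$.

For either parity, $h$ maps $(1,k_+)$ into $(k_-,0)$ and $(k_+,\infty)$ into $(-\infty,k_-)$, while the orbits of $k_\pm$ stay in $\{k_-,k_+\}$. The assertions now follow from Lemma~\ref{lem:cycle}. For even $m$, no orbit in $(k_-,0)\cup(1,k_+)$ enters $[0,1]$, so $Z=\{c\}$.
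\end{proof}

For example, $(k_-,k_+)\approx(-0.653,\,1.879)$ for $m=3$, and $(k_-,k_+)\approx(-0.357,\,1.252)$ for $m=4$.

\begin{theorem}[Sharp range of initial ratios]\label{thm:sharp}
Let $f\in\calC^{m+1}$ have an $m$-fold root with $m\ge3$, and let $\omega=m$. There is $\epsilon_1>0$, independent of the initial values, such that the following hold for each fixed $k_0$ and all sufficiently small $E_0>0$.
\begin{enumerate}
\item[(i)] If $k_0\in(k_-,k_+)\setminus Z$, all conclusions of Theorem~\ref{thm:super} hold.
\item[(ii)] If $k_0\notin[k_-,k_+]$, the iteration either divides by zero or produces an iterate with $E_n>\epsilon_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:basin}. For (ii), put $R:=(-\infty,-\frac32]\cup[12,\infty)$. Suppose $k_n\in R$ and $0<|x_{n+1}|\le\epsilon_1$, and write $u=1/k_n\in[-\frac23,\frac1{12}]$. Applying \eqref{eq:dd} to $f[x_{n+1},ux_{n+1}]$ gives, uniformly in $u$,
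\[
k_{n+1}=1-\frac m{P(u)}+O(\epsilon_1).
\]
Since $0<P(u)\le\frac{12}{11}$, we have $1-m/P(u)\le-\frac74$. Hence $k_{n+1}\le-\frac32$ if $\epsilon_1$ is small. Once a ratio lies in $R$, the errors therefore grow by a factor of at least $\frac32$ per step until they exceed $\epsilon_1$.

By Lemma~\ref{lem:basin}, there is $N$ such that $h^N(k_0)\le-2$ or $h^N(k_0)$ is the pole $-1$. By \eqref{eq:close}, $x_N\to0$ and $k_N\to h^N(k_0)$ as $E_0\to0$. In the first case $k_N\in R$ for small $E_0$. In the second, the denominator in \eqref{eq:H} tends to $0$ and the numerator does not. So for small $E_0$, either the step is undefined or $|k_{N+1}|\ge12$.
\end{proof}

For the following class of polynomials, no smallness assumption is needed.

\begin{corollary}\label{cor:global}
Let $f$ be a polynomial with only real roots, whose largest root $\alpha$ has multiplicity $m\ge3$, and let $\omega=m$. For all $x_0>x_1>\alpha$, the iterates decrease to $\alpha$. For Lebesgue-almost all such pairs, the conclusions of Theorem~\ref{thm:super} hold. If $f$ has another root, the R-order for these pairs is exactly $\sqrt2$.
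\end{corollary}
\begin{proof}
Take $\alpha=0$ and $f$ monic. On $(0,\infty)$ we have $f,f',f''>0$ and $f'(x)/f(x)\ge m/x$. If $x_{n-1}>x_n>0$, then
\[
0<\frac{mf(x_n)}{f[x_{n-1},x_n]}<\frac{mf(x_n)}{f'(x_n)}\le x_n,
\]
so $0<x_{n+1}<x_n$. Also $mf(x_n)\le f'(x_0)(x_n-x_{n+1})\to0$, whence $x_n\to0$.

If $k_n\not\to c$, infinitely many ratios lie in one compact subset of $[0,1]\setminus\{c\}$, and Theorem~\ref{thm:super} applies from some index onward. It remains to show that the pairs with $k_n\to c$ form a null set.

The rational map $T(x,k)=(kx,H(x,k))$ has the fixed point $(0,c)$, with eigenvalues $c\in(0,1)$ and $h'(c)<-1$. By the stable manifold theorem \cite{kh}, every orbit converging to this saddle eventually lies on one fixed smooth arc $W$. On the invariant region $x>0$, $0<k<1$, the map $T$ is smoothly conjugate to
\[
(x,y)\mapsto\big(y,\ y-mf(y)/f[x,y]\big).
\]
The Jacobian determinant of this map is nonzero there, since $f(y)>0$ and $\partial_xf[x,y]>0$. Hence the preimages of $W$ in that region form a null set.

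Finally, $mb=\sum_i(\alpha-\alpha_i)^{-1}$, where the $\alpha_i$ are the other roots counted with multiplicity. So $b>0$ if there are any.
\end{proof}

\section{Analysis of variable factors}\label{sec:variable}

We now replace $\omega$ in \eqref{eq:method} by $\omega_n$. A \emph{bounded rule} chooses $\omega_n\in[-\Omega,\Omega]$, for a fixed $\Omega\ge1$, as an arbitrary deterministic function of $m$, $x_0,\dots,x_n$, and $f(x_0),\dots,f(x_n)$.

The next proof moves the root without changing the data already collected, a standard device for lower bounds in root finding \cite{bww}. The additional point is that a bounded factor cannot produce two large error reductions in succession.

\begin{theorem}[Optimality of the order $\sqrt2$ on $\calC^{m+1}$]\label{thm:optimal}
Fix $m\ge2$, a bounded rule, initial values $x_0,x_1\neq0$, and $\eta>0$. There is $f\in\calC^{m+1}(\bbR)$ with $\|f-x^m\|_{\calC^{m+1}}<\eta$ and with an $m$-fold root $\alpha$, $|\alpha|<\eta$, such that the iteration either divides by zero or satisfies
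\[
|x_n-\alpha|\ge\exp(-C2^{n/2})\quad\text{for all }n.
\]
\end{theorem}
\begin{proof}
Fix a smooth function $\chi$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. Let $0<\epsilon\le\frac14$ be small. We construct functions $f_n$ and intervals $J_n=[\alpha_n-r_n,\alpha_n+r_n]$ such that
\begin{itemize}
\item $f_n(x)=(x-\alpha_n)^m$ on $J_n$;
\item the iterates $x_0,\dots,x_n$ generated for $f_n$ lie outside $J_n$.
\end{itemize}
Start with $f_1=x^m$, $\alpha_1=0$, and $r_1=\frac12\min(1,|x_0|,|x_1|)$.

Given stage $n$, compute $x_{n+1}$ for $f_n$. If this step is undefined, take $f=f_n$. Otherwise choose $\sigma_n=\pm\epsilon2^{-n}r_n^2$ with $\sigma_n(x_{n+1}-\alpha_n)\le0$, and set
\begin{gather*}
\alpha_{n+1}:=\alpha_n+\sigma_n,\qquad d_{n+1}:=|x_{n+1}-\alpha_{n+1}|=|x_{n+1}-\alpha_n|+|\sigma_n|,\\
r_{n+1}:=\min(r_n/4,\ d_{n+1}/2),\\
f_{n+1}(x):=f_n(x)+\chi\Big(\frac{x-\alpha_n}{r_n}\Big)\big[(x-\alpha_{n+1})^m-(x-\alpha_n)^m\big].
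\end{gather*}
Then $J_{n+1}\subset[\alpha_n-\frac{r_n}2,\alpha_n+\frac{r_n}2]$, and $f_{n+1}=f_n$ near $x_0,\dots,x_n$. So the iteration for $f_{n+1}$ also begins with $x_0,\dots,x_{n+1}$, and both properties persist.

The $i$th derivative of the bracket is $O(|\sigma_n|r_n^{m-1-i})$ on $J_n$. Leibniz's rule therefore gives
\[
\|f_{n+1}-f_n\|_{\calC^{m+1}}\le C_m|\sigma_n|r_n^{-2}=C_m\epsilon2^{-n},
\]
with $C_m$ depending only on $m$ and $\chi$. Choose $\epsilon<\eta$ with $C_m\epsilon<\min(\eta,\frac12)$. Then $f_n\to f$ in $\calC^{m+1}$, and $\alpha_n$ converges to an $m$-fold root $\alpha$ of $f$, with the required bounds. Since $f=f_n$ outside $J_n$, the iteration for $f$ is $\{x_n\}$. Since $\alpha\in J_{n+1}$,
\begin{equation}\label{eq:lower}
|x_n-\alpha|\ge r_n/2\qquad(n\ge1).
\end{equation}

Put $\lambda:=1/(64\Omega)$, and call step $n$ a \emph{jump} if $d_{n+1}\le\lambda r_n$. We always have $r_{n+1}\ge\epsilon2^{-n-1}r_n^2$. If step $n$ is not a jump, then $r_{n+1}\ge\lambda r_n/2$.

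We claim that jumps are never consecutive. Let step $n$ be a jump, and write $F=f_{n+1}$, $d=d_{n+1}$, and $\Delta=|x_n-\alpha_{n+1}|$. Then $\Delta\ge r_n/2$, so $d\le2\lambda\Delta$. Since $m!/2\le F^{(m)}\le2\,m!$ on $\bbR$, Taylor's theorem at $\alpha_{n+1}$ gives $|F(x_{n+1})|\le2d^m$ and $|F(x_n)|\ge\Delta^m/2$. Hence $|F(x_n)-F(x_{n+1})|\ge\Delta^m/4$, and
\[
|x_{n+2}-x_{n+1}|\le\Omega\,\frac{2d^m\cdot2\Delta}{\Delta^m/4}
=16\,\Omega\Big(\frac d\Delta\Big)^{m-1}d\le\frac d2.
\]
Thus $d_{n+2}\ge|x_{n+2}-\alpha_{n+1}|\ge d/2\ge r_{n+1}$, and step $n+1$ is not a jump.

It follows that $\ell_n:=-\log r_n$ satisfies $\ell_{n+2}\le2\ell_n+O(n)$. So $\ell_n=O(2^{n/2})$, and \eqref{eq:lower} completes the proof.
\end{proof}

For $m\ge3$, the constant rule $\omega_n=m$ attains this bound. Indeed, fix $x_1/x_0\in(0,1)\setminus\{c\}$ and a small $x_0$. By the uniformity in Lemma~\ref{lem:transfer}, Theorem~\ref{thm:super} applies to every $f$ allowed in Theorem~\ref{thm:optimal} once $\eta$ is small.

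With one more derivative, the bound can be exceeded. The construction below is a derivative-free counterpart of third-order Newton--secant schemes for multiple roots, such as that of \cite{fss}.

\begin{theorem}\label{thm:three}
Let $f\in\calC^{m+2}$ have an $m$-fold root with $m\ge4$, and let $\tau$ be the unique solution of $P(\tau)=m(1-\tau)$ in $(0,1)$. Repeat the factors
\[
\omega_1=1,\qquad \omega_2=P(\tau),\qquad \omega_3=1/\phi(\tau)
\]
with period three. If $|k_0|$ and $E_0$ are sufficiently small, the iteration converges with R-order at least $3^{1/3}$.
\end{theorem}
\begin{proof}
The function $P(k)-m(1-k)$ increases on $[0,1]$ from $1-m$ to $m$, so $\tau$ is well defined. Now $g\in\calC^2$, and $\psi=mb+O(x)$ for bounded $k$. Put $\Lambda:=x_1^2+|k_0|^{m-1}$. Three applications of \eqref{eq:H} give
\begin{align*}
k_1&=1+O(|k_0|^{m-1}),\\
k_2&=1-\frac{1-\tau}{1+bx_1}+O(\Lambda)=\tau+(1-\tau)bx_1+O(\Lambda),\\
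k_3&=\Big(\frac m{P(\tau)}-(1-\tau)\frac{\phi'(\tau)}{\phi(\tau)}\Big)bx_1+O(\Lambda).
\end{align*}
By \eqref{eq:phi} and the choice of $\tau$,
\[
(1-\tau)\frac{\phi'(\tau)}{\phi(\tau)}=\frac{m-P(\tau)}{\tau P(\tau)}=\frac m{P(\tau)}.
\]
Hence $k_3=O(\Lambda)$, while $x_2$ and $x_3$ are $O(x_1)$. Put $v_n:=\max(|x_n|,|k_n|^{1/2})$. Then $|x_1|\le v_0^3$ and, because $m\ge4$, $\Lambda\le2v_0^6$. So $v_3\le Cv_0^3$. For small $v_0$, induction gives $v_{3j}\le\exp(-\gamma3^j)$ with some $\gamma>0$, and the intermediate errors are $O(v_{3j})$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Schr\"oder's factor makes the secant method locally superlinear at roots of multiplicity at least three, for the initial ratios identified in Theorem~\ref{thm:sharp}. The iteration settles into an alternation between a very short step and a nearly exact Schr\"oder step. At a double root this alternation is not attracting, and initial ratios in $(0,1)$ give linear convergence. For $m\ge3$, the order $\sqrt2$ is the best that bounded factors can guarantee on $\calC^{m+1}$. The detailed behavior of constant factors $\omega>m$, and the best order of periodic factors for smoother functions, are not determined here.

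\end{document}
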